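\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\rsdstar}{\textsc{RSD}$^*$\xspace}
\newcommand{\CA}{\textsc{On-CA-RSD}\xspace}
\newcommand{\CAstar}{\textsc{On-CA-RSD}$^*$\xspace}
\newcommand{\FFstar}{\textsc{FF-CT-RSD}$^*$\xspace}
\newcommand{\V}{\mathcal{V}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathbb{E}}
\renewcommand{\phi}{\varphi}

\title{Counting on Your Friends:\\ Short Proofs for Land Allocation with Friends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the allocation of land to agents who care about their own plot and about living beside a friend. Suppose that each agent has at most one friend, plot values are binary, and all friendships are reported truthfully and have the same value $\phi>1$. Elkind, Patel, Tsang and Zick showed that two variants of random serial dictatorship then obtain, in expectation, at least $\frac14$ and $\frac{1}{2\phi+2}$ of the optimal social welfare. We derive both guarantees from one counting inequality, without martingales or outside results. For the first mechanism the proof uses no probability, and gives the fraction $\frac{\phi}{2\phi+2}>\frac14$ in every run. For the second we assume that completely indifferent agents pick uniformly at random. The original proof needs this convention too, and the bound fails under arbitrary tie-breaking.
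\end{abstract}

\section{Introduction}

Several households are about to settle on a new piece of land. They draw lots, and take turns choosing plots. Some of them come in pairs and hope to be neighbors, so a household may bring its friend along when its turn comes. Each choice can get in the way of later ones: it may take the only plot that another household likes, or break up two adjacent plots that a pair could have used. How much welfare is lost in this way?

Elkind, Patel, Tsang and Zick~\cite{EPTZ} introduced this problem. Their main welfare result bounds the loss for two variants of random serial dictatorship (RSD), provided that plot values are binary and a friendship is worth more than a plot. Their proofs follow the optimum of the remaining instance through the random process. We show that it is enough to {\em stop at the moment when no further pair can be housed side by side, and count}.

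\subsection{Our Contributions}

We reprove the two welfare guarantees of \cite[Theorems 5.2 and 5.3]{EPTZ} in their original setting: at most one friend per agent, binary plot values, a common friendship value $\phi>1$, and truthful reports.
\begin{itemize}
\item The friends-first mechanism \FFstar obtains at least $\frac{\phi}{2\phi+2}$ of the optimum, for every picking order and every way of breaking ties (Theorem~\ref{thm:ff}). This implies the original bound of $\frac14$ in expectation, and it is the best constant that holds in every run.
\item The online mechanism \CAstar obtains at least $\frac{1}{2\phi+2}$ of the optimum in expectation (Theorem~\ref{thm:ca}). Here an agent who can get no utility at all is assumed to pick uniformly at random. The original proof inherits this convention from~\cite{ASZ}, and Example~\ref{ex:ties} shows that it cannot simply be dropped.
\end{itemize}

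The proofs in \cite{EPTZ} sort pairs or agents into four or five classes, compare the expected gain and loss of a step, form a submartingale, and apply Doob's stopping theorem. For the final part of the run they invoke a theorem of~\cite{ASZ}, which has a martingale proof of its own. We replace all this by a counting lemma (Lemma~\ref{lem:count}) and, for the online mechanism, one comparison of two probabilities.

The saving comes from the way friendships are counted. In \cite{EPTZ}, a pair that earns $2\phi$ or more is charged up to $6\phi+4$: it pays for two friendships on the plots it takes, for its own friendship, and for four plot values. For $\phi<2$ this exceeds $4\cdot 2\phi$, so the plot values earned by the pair must be tracked as well. We decide only at the stopping moment whether to charge all friendships to plots or all of them to agents. A pair then pays $4\phi+4<4\cdot2\phi$, and no classes are needed.

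We also give a shorter proof of \cite[Theorem 4.7]{EPTZ}: the underlying mechanism \CA is friendship-truthful, is easy to play, and is Pareto optimal on generic instances with positive friendship values (Theorem~\ref{thm:ft}).

\subsection{Related Work}

The model and the mechanisms with friends are those of Elkind et al.~\cite{EPTZ}; our theorem numbers and comparisons refer to the arXiv version of their paper. They also bound plot values and friendships separately in their offline $2$-approximation algorithm. We know of no later proof of their welfare guarantees. Aziz~\cite{Aziz} extends the model to unacceptable plots and neighbors, and obtains impossibility results.

Without friends, RSD is a classical mechanism~\cite{AS}. Adamczyk, Sankowski and Zhang~\cite[Theorem 2]{ASZ} prove that it is a $3$-approximation for binary values when ties are broken uniformly at random. We do not use their theorem, but we borrow two ideas from its proof: following the surviving part of a fixed optimum, and weighing the damage done by an indifferent agent against the chance of drawing a useful one.

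Our counting is in the spirit of the folklore proof that a maximal matching has at least half the maximum size; see Abraham et al.~\cite{ACMM} for this factor of two in house allocation. Hosseini, Narang and Roy~\cite{HNR} use a deterministic charging argument to analyze a serial dictatorship in a related model with rooms and roommates.

\section{Model and Preliminaries}

There is a set $N$ of $n$ agents and a set $\V$ of $n$ plots. The plots are the vertices of an undirected {\em plot graph}, and an {\em allocation} is a bijection $A:N\to\V$. Some agents are grouped into disjoint {\em pairs} of friends; the others are {\em friendless}. Agent $i$ has a rational value $u_i(v)\in[0,1]$ for each plot $v$ and, if she has a friend $j$, a rational friendship value $\phi_{i,j}\ge0$. Her utility $U_i(A)$ is $u_i(A(i))$, plus $\phi_{i,j}$ if $A(i)$ and $A(j)$ are adjacent. We write $\SW(A)=\sum_i U_i(A)$ and $\OPT=\max_A\SW(A)$. An allocation is {\em Pareto optimal (PO)} if no allocation {\em dominates} it, i.e., makes someone better off and nobody worse off.

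An instance is {\em binary} if all plot values are $0$ or $1$; we then say that $i$ {\em likes} $v$ if $u_i(v)=1$. It is {\em friendship-uniform} if all friendship values equal the same number $\phi>0$. It is {\em generic} if, for each agent $i$ and all plots $v\neq w$, the difference $u_i(v)-u_i(w)$ is neither $0$ nor the friendship value of $i$.

During a run of a mechanism, an agent or a plot is {\em free} until it is assigned. A pair of friends, or an edge of the plot graph, is free if both of its members are. Agents pick so as to maximize their utility, and break ties arbitrarily unless we say otherwise.

\section{Plot Allocation Mechanisms}

The {\em online choose-adjacent} mechanism \CA works in rounds. In each round a free agent, the {\em leader}, is drawn uniformly at random. She takes a free plot and may name a free agent as her friend. The named agent, the {\em follower}, picks at once. The follower must take a free plot adjacent to the leader's if there is one, and may take any free plot otherwise.

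A mechanism is {\em universally friendship-truthful} if a false friendship report never helps an agent, whatever the random draws and the actions of the others. It is {\em universally PO} if its output under truthful reports is PO for all random draws. Both properties of \CA follow from a single observation about leaders, which condenses the case analysis in~\cite{EPTZ}.

\begin{theorem}\label{thm:ft}
\CA is universally friendship-truthful, and under truthful reports each agent can find an optimal pick in polynomial time. On generic instances with positive friendship values it is universally PO.
\end{theorem}

\begin{proof}
Let $i$ be a leader, and let $B$ be any allocation that agrees with the picks made so far. Then {\em $i$ can secure $U_i(B)$ by taking $B(i)$ and reporting truthfully}. Indeed, if $B$ puts her next to her friend $j$, then either $j$ already holds $B(j)$, or $B(i)$ has a free neighbor and $j$ is forced to take one. The final allocation is always such a $B$, so no strategy beats the best truthful one. Followers make no reports, so truthfulness follows.

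To find her pick, a leader $i$ compares the values of the free plots. If she has a friend $j$, she adds $\phi_{i,j}$ to the plots adjacent to that of $j$ or, if $j$ is free, to the plots with a free neighbor. A follower knows where her friend lives, and compares the plots she is allowed to take.

Now suppose that $B$ dominates the output $A$, and let $i$ be the first picker with $B(i)\ne A(i)$. By genericity, $U_i(B)>U_i(A)$. By the observation above, $i$ is not a leader. So she follows her friend $j$, and $B(j)=A(j)$. The free plot $B(i)$ would have given her $U_i(B)$, so she was not allowed to take it: $A(i)$ is adjacent to $A(j)$, and $B(i)$ is not. But then $U_j(B)=U_j(A)-\phi_{j,i}<U_j(A)$, a contradiction.
\end{proof}

The two conditions for Pareto optimality are absent from the statement in \cite{EPTZ}, but its proof uses both, and neither can be dropped. Without genericity, an indifferent agent may take the only plot that another agent likes. With friendship value $0$, a leader may force her friend onto a plot that the friend and a third agent would both like to swap.

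The welfare guarantees concern binary instances and the last two of the following mechanisms.
\begin{description}
\item[\rsdstar.] While some free agent likes a free plot, a uniformly random such agent picks. The leftover agents and plots are then matched arbitrarily.
\item[\FFstar.] While there are both a free pair and a free edge, a round is held: a uniformly random free pair is drawn, and its members pick one after the other, in random order and without constraints. Then \rsdstar is run on what remains.
\item[\CAstar.] This is \CA, except that friendless agents who like no free plot are left out of the draw. When only such agents remain, they are matched to the free plots arbitrarily.
\end{description}

\section{Social Welfare Maximization}

Throughout this section the instance is binary and friendship-uniform with $\phi>1$, and friendships are reported truthfully.

Consider a run of \FFstar or \CAstar with output $A$. Its {\em first phase} consists of the rounds that begin with both a free pair and a free edge; the rest of the run is the {\em second phase}. Let $W_1$ and $W_2$ be the total utilities of the agents placed in the two phases, so that $\SW(A)=W_1+W_2$.

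In the first phase friends pick in the same round, and {\em they become neighbors}. Indeed, if the first of them takes an endpoint of a free edge, the second takes an adjacent plot, either because she must or because $\phi>1$. This gives the first at least $\phi$, whereas any other plot gives her at most~$1$.

Fix an optimal allocation $A^*$. Call agent $i$ {\em live} as long as she likes $A^*(i)$ and both $i$ and $A^*(i)$ are free. A pick {\em eliminates} at most two live agents: the picker, and the agent who holds the picked plot in $A^*$.

\begin{lemma}\label{lem:count}
If the first phase places $y$ agents and ends with $k$ live agents, then
\[
\OPT\le(2\phi+2)\,y+k .
\]
\end{lemma}

\begin{proof}
The plot values in $A^*$ add up to the initial number of live agents, which is at most $2y+k$.

The pairs who are neighbors in $A^*$ are disjoint, and occupy disjoint edges. If the phase ends with no free edge, each of these edges contains one of the $y$ taken plots. If it ends with no free pair, each of these pairs contains one of the $y$ placed agents. So there are at most $y$ such pairs, and each adds $2\phi$ to the welfare of $A^*$.
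\end{proof}

The guarantee for the friends-first mechanism now follows at once.

\begin{theorem}\label{thm:ff}
On a binary, friendship-uniform instance with $\phi>1$ and truthful reports, every run of \FFstar outputs an allocation $A$ with
\[
\SW(A)\ \ge\ \frac{\phi}{2\phi+2}\,\OPT\ \ge\ \frac14\,\OPT .
\]
\end{theorem}

\begin{proof}
Everyone placed in the first phase is next to her friend, so $W_1\ge\phi y$. In the second phase, \rsdstar continues as long as anyone is live, and each of its picks earns $1$ and eliminates at most two live agents. Hence $k\le 2W_2$, and Lemma~\ref{lem:count} gives
\[
\OPT\le\frac{2\phi+2}{\phi}\,W_1+2W_2\le\frac{2\phi+2}{\phi}\,\SW(A).\qedhere
\]
\end{proof}

No larger constant holds in every run.

\begin{example}
Take a path $v_1v_2v_3v_4$, isolated plots $v_5,v_6$, and pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Agent $i\in\{2,3,5,6\}$ likes only $v_i$, and agents $1$ and $4$ like nothing. Giving each $v_i$ to agent $i$ yields welfare $4\phi+4$. If agents $5$ and $6$ are drawn first and take $v_2$ and $v_3$, the welfare is $2\phi$.
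\end{example}

We turn to \CAstar. Its second phase starts with no free edge, or with only friendless agents free. In either case no more friends become neighbors and no follower is constrained, so a picker who likes some free plot takes such a plot. However, an agent with a friend may get a turn in this phase although she likes no free plot. We call her pick {\em blind}: every choice gives her utility~$0$. Some convention about blind picks is unavoidable.

\begin{example}\label{ex:ties}
Suppose that the plot graph has no edges, every agent has a friend, and the only nonzero plot value is $u_1(v_1)=1$. If blind pickers take $v_1$ whenever it is free, then agent~$1$ gets it only if she is drawn first. The expected welfare is $1/n$, while $\OPT=1$.
\end{example}

The proof in \cite{EPTZ} handles this part of the run by citing \cite[Theorem 2]{ASZ}, which assumes that ties are broken uniformly at random. We need that assumption for blind picks only. One can also read the mechanism as treating everybody as friendless once the edges run out. The next theorem covers both readings.

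\begin{theorem}\label{thm:ca}
Let $A$ be the output of \CAstar on a binary, friendship-uniform instance with $\phi>1$ and truthful reports. If each blind pick is uniform over the free plots, given the run so far, then
\[
\Exp[\SW(A)]\ \ge\ \frac{1}{2\phi+2}\,\OPT .
\]
If instead the mechanism switches to \rsdstar once no free edge is left, the same bound holds in every run.
\end{theorem}

\begin{proof}
Everyone placed in the first phase is next to her friend or on a plot she likes, so $W_1\ge y$. If the mechanism switches, its second phase is a run of \rsdstar. Then $k\le2W_2$ as before, and Lemma~\ref{lem:count} gives the last claim.

For the first claim, condition on the first phase. Since $4\le 2\phi+2$, by Lemma~\ref{lem:count} it suffices to show that $k\le4\,\Exp[W_2]$. Say that $i$ is {\em robbed} if a blind pick takes $A^*(i)$ while $i$ is live, and let $R$ be the number of robbed agents. The rounds continue as long as anyone is live. A blind picker is not live, so she eliminates only an agent whom she robs. Every other pick earns $1$ and eliminates at most two agents. Thus
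\[
k\le 2W_2+R .
\]

Consider a round of the second phase that begins with $i$ live, and with $m$ free agents and $m$ free plots. Agent $i$ is the leader with probability at least $1/m$, in which case she gets utility~$1$. The leader robs her with probability at most $1/m$. The follower can rob her only if $m\ge2$ and $i$ is not the leader, and so does this with probability at most $\frac{m-1}{m}\cdot\frac1{m-1}=\frac1m$. Summing over the rounds,
\[
\Pr[i\text{ is robbed}]\le 2\Pr[i\text{ leads a round while live}]\le 2\,\Exp[U_i(A)].
\]
Summing over the $k$ live agents gives $\Exp[R]\le2\,\Exp[W_2]$, and hence $k\le4\,\Exp[W_2]$.
\end{proof}

The factor $2\phi+2$ cannot be lowered below $2\phi+1$, as the instance of \cite[Example 5.1]{EPTZ} shows. It has a single edge $\{v,w\}$ and a single pair, and every agent likes only $v$. The optimum is $2\phi+1$. The friends become neighbors only if one of them is drawn first, so the expected welfare is $1+4\phi/n$.

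\section{Conclusions and Future Work}

For binary instances with at most one friend per agent and a common friendship value $\phi>1$, the two welfare guarantees have the same explanation. Each agent placed in the first phase costs the optimum at most $2\phi+2$, and she earns at least $\phi$ under \FFstar and at least $1$ under \CAstar. Randomness is needed only to limit the harm done by blind picks.

Since our proofs make no other use of the random order, a finer analysis may improve the bounds in expectation. It would be interesting to know whether \FFstar beats $\frac{\phi}{2\phi+2}$ on average, and where between $2\phi+1$ and $2\phi+2$ the approximation ratio of \CAstar lies.

\end{document}
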